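# Finite-Time Selection of Optimistic Equilibria in Stackelberg Games with Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for a decision-maker who faces learning agents usually assume that each action induces a unique Nash equilibrium. Without uniqueness even the target is unclear, because the agents break the ties. We show that the drift caused by changing actions can break the ties in the decision-maker's favor. We study games whose equilibrium sets are smoothly varying affine subspaces, and agents running any stochastic algorithm that contracts toward these sets in the Fejér sense. A slow loop of actions moves such agents by an isometry that does not depend on their algorithm.

We prove a dichotomy. If these isometries preserve a proper affine subspace, some equilibria are out of reach of every slow decision-maker. Otherwise, provided the agents' noise floor is small, a decision-maker who observes only its own smooth loss, strongly convex in the agents' action, approaches the optimistic Stackelberg value at a finite-time rate. The second case is generic once the action has two coordinates.

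For equilibrium sets defined by well-conditioned linear equations that are affine in the action, we prove a smoothed polynomial bound. If the sets have dimension $2\le k<m/2$ in $\mathbb R^m$ and the noise floor is inverse polynomial, two scalar instruments reach an $\varepsilon$-optimistic equilibrium in $\mathrm{poly}(m,1/\varepsilon)$ relaxation times of the agents. In almost every such game, one instrument cannot reach all equilibria.

## 1. Introduction

A platform or regulator often acts on agents who are still learning how to respond. Frankel et al. (2025) model this as a Stackelberg game in which the agents run an unknown contracting algorithm. They give finite-time rates for the decision-maker by keeping the *drift* of the agents' equilibrium small relative to the agents' noise. Their analysis assumes strong monotonicity, so each action $u$ induces a single equilibrium. They identify non-uniqueness and the lack of a solution concept among the obstacles to going further. Maheshwari et al. (2023) also leave non-unique responses open.

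Non-uniqueness is unavoidable when agents have more coordinates than their costs constrain. The standard remedy is the *optimistic* Stackelberg equilibrium, in which ties favor the decision-maker. Learning agents have no reason to break ties this way. Existing methods enforce a selection by adding a regularizer to the agents' costs (Cianchi et al., 2026), which requires incentives along every direction of indifference.

We ask whether a few ordinary instruments are enough, when the decision-maker knows neither the agents' costs nor their algorithm.

**Contributions.** We extend the contracting agents of Frankel et al. (2025) to sets of equilibria. Related work is discussed in Appendix A.

*Characterizing Drift Without Uniqueness.* For arbitrary closed convex equilibrium sets, all contracting algorithms follow one path, determined by the decision-maker's actions. Section 3 bounds the tracking error by a drift term and a noise term, and the bound is attained with equality.

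*Using Drift to Select Equilibria.* For smoothly varying affine equilibrium sets, Section 4 characterizes when slow actions can reach every equilibrium. Whenever they can, and the noise floor is small, a model-free algorithm finds the optimistic equilibrium of any regular strongly convex loss.

*Counting Instruments.* Section 5 shows that two instruments generically suffice, whatever the dimension of the equilibrium sets. For randomly perturbed linear families with $2\le k<m/2$, they suffice in time polynomial in $m$. For linear families with larger $k$, we determine the number of instruments needed within a factor of six.

## 2. Preliminaries

We write $\mathrm{poly}(\cdot)$ for a quantity bounded by a universal polynomial in its arguments. Matrix norms are operator norms unless marked $F$.

### 2.1. Stackelberg Games with Many Equilibria

The decision-maker chooses $u$ in the unit ball $\mathcal U\subset\mathbb R^d$. We call the coordinates of $u$ *instruments*. The action induces a game among $n$ agents with joint action $x\in\mathbb R^m$ and vector of individual gradients $\omega_u$. The set of Nash equilibria $E(u)$ is assumed nonempty, closed and convex. Closedness and convexity are automatic in monotone games. Let $\Pi_u$ be the projection onto $E(u)$.

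Every result except Theorem 3.1 uses the following assumption, in which $L\ge1$.

**Assumption 2.1.** Each $E(u)$ is an affine subspace of dimension $k$, with $1\le k<m$. Writing $\Pi_u(x)=P(u)x+h(u)$, the maps $P,h$ are $C^2$. The norm of $h$ and the first two derivatives of $P,h$ are bounded by $L$. Play starts at $u_0=0$ and $x_0\in E(0)$, with $\|x_0\|\le L$.

Equilibrium sets are affine in every unconstrained monotone game with real-analytic $\omega_u$. Indeed, they are convex, and an analytic map that vanishes on a segment vanishes on the whole line through it.

**Assumption 2.2.** The decision-maker's loss $\ell(u,\cdot)$ is $1/L$-strongly convex and $L$-smooth, with $\|\nabla_x\ell(u,0)\|\le L$. Also, $|\ell(u,x)-\ell(u',x)|\le L(1+\|x\|^2)\|u-u'\|$.

The optimistic response and the optimistic Stackelberg value are defined by
$$x^{\rm opt}(u)=\operatorname*{argmin}_{x\in E(u)}\ell(u,x),\qquad \mathcal L(u)=\ell(u,x^{\rm opt}(u)),\qquad \mathcal L^*=\min_{u\in\mathcal U}\mathcal L(u).$$
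We do not assume that $\mathcal L$ is convex.

### 2.2. Contracting Agents

In round $t$ the decision-maker deploys $u_t$, the agents play $x_t$, and the decision-maker observes the number $\ell(u_t,x_t)$. Let $\mathbb E_{t-1}$ denote expectation conditional on everything up to the choice of $u_t$.

**Definition 2.3.** Let $\rho\in[0,1)$ and $\sigma\ge0$. The agents are *$(\rho,\sigma)$-contracting* if, for all $t$ and all $y\in E(u_t)$,
$$\mathbb E_{t-1}\|x_t-y\|^2\le\|x_{t-1}-y\|^2-(1-\rho^2)\,\mathrm{dist}^2(x_{t-1},E(u_t))+\sigma^2 .$$
Their *relaxation time* is $1/(1-\rho^2)$ and their *noise floor* is $\nu=\sigma^2/(1-\rho^2)$.

When $E(u)$ is a point, this is the conditional form of Definition 2.3 of Frankel et al. (2025). The agents may otherwise be adversarial. The simplest example is *projecting agents*, who play $x_t=\Pi_{u_t}(x_{t-1})$. In two further examples, $A(u)$ is a well-conditioned wide matrix.

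- **Overparameterized games.** Let $\omega_u(x)=A(u)^\top M(A(u)x-b(u))$, where $M$ is Lipschitz and strongly monotone with $M(0)=0$. Least squares is the case $M=\mathrm{id}$. For some $\mu,L_{\mathtt a}>0$ and all $y\in E(u)$, we have $\langle\omega_u(x),x-y\rangle\ge\mu\,\mathrm{dist}^2(x,E(u))$ and $\|\omega_u(x)\|\le L_{\mathtt a}\mathrm{dist}(x,E(u))$. Expanding the square shows that stochastic gradient play with step $\gamma\le\mu/L_{\mathtt a}^2$ and noise variance $\sigma_{\mathtt a}^2$ is contracting, with $1-\rho^2=\gamma\mu$ and $\nu=\gamma\sigma_{\mathtt a}^2/\mu$.

- **Bilinear zero-sum games.** The payoff $x_2^\top(A(u)x_1-b(u))$ has equilibria $\{A(u)x_1=b(u),\ x_2=0\}$. Proximal point play is contracting, because it is firmly nonexpansive and its step length is at least a constant times the distance to $E(u)$.

### 2.3. Challenges in Equilibrium Selection

While $u$ is fixed, nothing pushes the agents along $E(u)$. Their position in $E(u)$ therefore depends on the whole history of play.

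Challenge 1: *Can this position be predicted without knowing the agents' algorithm?*

History dependence also gives the decision-maker leverage. Let $E(u)$ be the line $x_2=u_1x_1+u_2$. By equation (4) below, a slow loop based at $u=0$ shifts $x_1$ by $-\oint u_1(1+u_1^2)^{-1/2}du_2$. For a small loop, the size of the shift is roughly the enclosed area.

Challenge 2: *When do loops reach every equilibrium, and can useful loops be found without knowing the game?*

The usual tool for such questions is to generate motions by nested Lie brackets. With two instruments the required depth grows with $k$, and that approach supplies no polynomial bound.

Challenge 3: *Can two instruments control a high-dimensional equilibrium set in polynomial time?*

## 3. Characterizing Drift Without Uniqueness

Fix $y_0\in E(u_0)$. Let $y_t=\Pi_{u_t}(y_{t-1})$, and define the drift $\Delta_t=\|y_t-y_{t-1}\|$.

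**Theorem 3.1.** *For arbitrary nonempty closed convex equilibrium sets, any adaptive decision-maker and any $(\rho,\sigma)$-contracting agents,*
$$\mathbb E_{t-1}\|x_t-y_t\|^2\le\|x_{t-1}-y_{t-1}\|^2+\sigma^2+\frac{\rho^2}{1-\rho^2}\Delta_t^2. \tag{1}$$
*For all $\rho,\sigma$, there is an instance with constant drift in which equality holds in every round.*

In strongly monotone games old errors decay, so less drift always helps. Here errors accumulate. Moving $y_t$ a distance $V$ with constant drift $\Delta$ adds squared error up to $V\big(\sigma^2/\Delta+\rho^2\Delta/(1-\rho^2)\big)$. For $\rho,\sigma>0$, this is smallest at the positive drift-to-noise ratio $\Delta/\sigma=\sqrt{1-\rho^2}/\rho$.

Under Assumption 2.1, the sequence $y_t$ has a continuous limit. Define *transport* along a polygonal path $u(s)$ by
$$\dot y=(\dot PP-P\dot P)(y-h)+(I-P)\dot h,\qquad P=P(u(s)),\ h=h(u(s)). \tag{2}$$
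Transport is an affine isometry between the equilibrium sets at the two ends of the path, and reversing the path inverts it (Lemma B.1). The decision-maker *traverses* a polygonal path by dividing each edge into $\tau$ equal steps and taking one step per round.

**Corollary 3.2.** *Let Assumption 2.1 hold, and let $Q\ge1$ and $\zeta,\delta\in(0,1)$. There is $\Lambda=\mathrm{poly}(L,Q,1/\zeta,1/\delta)$ with the following property. Suppose $\tau=\lceil\Lambda/(1-\rho^2)\rceil$ and $\nu\le\Lambda^{-2}$. Then along any adaptively chosen path with at most $Q$ edges, with probability at least $1-\delta$, the agents stay within $\zeta$ of the transport of $x_0$. If $\sigma=0$, any larger $\tau$ also works.*

## 4. Using Drift to Select Equilibria

Identify $E(0)$ isometrically with $\mathbb R^k$, with origin $h(0)$. Transport around a polygonal loop based at $0$ is an isometry of $\mathbb R^k$, called the *holonomy* of the loop.

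**Definition 4.1.** The game is *irreducible* if no nonempty proper affine subspace of $E(0)$ is preserved by all holonomies.

### 4.1. The Holonomy Gap

Let $g_{a,a'}$ be the holonomy of the triangle $0\to a\to a'\to0$. Every holonomy is a product of these, because retraced edges cancel.

A *probing ball* $\mathcal U_0\subseteq\mathcal U$ is a ball centered at $0$ in a coordinate subspace. Let $g$ be the identity with probability $1/2$, and otherwise $g_{a,a'}$ with $a,a'$ independent and uniform in $\mathcal U_0$. Then $g$ and $g^{-1}$ have the same law. Let $R$ be the linear part of $g$. Let $\mathcal V$ be the space of vectors fixed by $R$ almost surely, and $\mathcal S$ the space of symmetric matrices that commute with $R$ almost surely.

The *holonomy gap* is the largest $\kappa\in[0,1]$ such that:

- **(K1)** $\mathbb E\|Rp-p\|^2\ge\kappa\|p\|^2$ for all $p\perp\mathcal V$.
- **(K2)** $\mathbb E\|RSR^\top-S\|_F^2\ge\kappa\|S\|_F^2$ for all symmetric $S\perp\mathcal S$.
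- **(K3)** $\mathbb E\|S^{1/2}(gz-z)\|^2\ge\kappa\operatorname{tr}S$ for all $z\in\mathbb R^k$ and all positive semidefinite $S\in\mathcal S$.

**Proposition 4.2.** *If the game is irreducible, then $\kappa>0$ for $\mathcal U_0=\mathcal U$. If $\kappa>0$ for some probing ball, then the game is irreducible.*

### 4.2. A Model-Free Decision-Maker

The algorithm makes small moves by conjugating a thin triangle with a long random loop. Given integers $N$ and $H$, a *probe* is drawn as follows.

1. With probability $1/2$, let $w$ be the identity. Otherwise let $w$ be a product of $N$ independent copies of $g$.
2. Draw $a,a'$ uniformly from $\mathcal U_0$ and $i$ uniformly from $\{1,\dots,H\}$. With $a_j=a+\frac jH(a'-a)$, let $\theta=g_{a_{i-1},a_i}$.
3. The probe is the loop with holonomy $\pi=w^{-1}\theta w$.

The decision-maker can traverse this loop, or its reverse, without knowing $\pi$. To *test* the current state at a target $v\in\mathcal U$, it traverses $0\to v$, records the loss, and returns to $0$.

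**Algorithm 1** Loop-Based Equilibrium Selection

> **Input:** target $v$, probing ball $\mathcal U_0$, integers $N,H,J,\tau$
> **for** $j=1,\dots,J$ **do**
> &emsp; draw a fresh probe $\pi$
> &emsp; test; traverse $\pi$; test; traverse $\pi^{-1}$ twice; test
> &emsp; traverse $\pi$ zero, one or two times, to return to the state with the lowest recorded loss
> **end for**
> traverse $0\to v$

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold, let $\kappa>0$, and let $\varepsilon,\delta\in(0,1)$. There is $\Lambda=\mathrm{poly}(L,k,1/\kappa,1/\varepsilon,1/\delta)$ such that the following hold against all $(\rho,\sigma)$-contracting agents.*

*(i) If $\nu\le1/\Lambda$, then for any target $v$, Algorithm 1 stops after $T\le\Lambda/(1-\rho^2)$ rounds with $u_T=v$. With probability at least $1-\delta$,*
$$\|x_T-x^{\rm opt}(v)\|^2\le\varepsilon .$$

*(ii) If $\nu\le\Lambda^{-d}$, then running Algorithm 1 over a net of targets, and once more at the best target, takes $T\le\Lambda^d/(1-\rho^2)$ rounds. With probability at least $1-\delta$,*
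$$\mathrm{dist}(x_T,E(u_T))\le\varepsilon\qquad\text{and}\qquad\ell(u_T,x_T)\le\mathcal L^*+\varepsilon .$$

*The parameters depend only on $d,\varepsilon,\delta$ and on bounds for $L,k,\kappa,\rho$. If $\sigma=0$, the accuracy guarantees persist for every larger $\tau$.*

Thus, against noiseless agents in an irreducible game, the decision-maker succeeds with a fixed bound on total movement and arbitrarily small steps. Irreducibility is necessary for this.

**Proposition 4.4.** *Suppose the game is not irreducible. Then there are a starting point, a strongly convex quadratic loss with $\mathcal L^*=0$, and $c>0$ with the following property. For every $V$ there is $\Delta>0$ such that any decision-maker with $\sum_t\|u_t-u_{t-1}\|\le V$ and $\max_t\|u_t-u_{t-1}\|\le\Delta$ has loss at least $c$ in every round against projecting agents.*

## 5. How Many Instruments Are Needed

**Proposition 5.1.** *Let $d\ge2$ and $1\le k<m$. The irreducible families contain an open dense subset of the $C^2$ families of $k$-dimensional affine subspaces of $\mathbb R^m$ over $\mathcal U$.*

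This proposition gives no bound on $\kappa$. Our main quantitative result gives one for *linear families*:
$$E(u)=\{x:A(u)x=b(u)\},\qquad (A(u),b(u))=(A_0,b_0)+\sum_{j=1}^du_j(A_j,b_j).$$
Here $A_j\in\mathbb R^{q\times m}$ and $k=m-q$. Call the family *$L$-regular* if $\|[A_j,b_j]\|\le L$ for all $j$ and $\sigma_{\min}(A(u))\ge1/L$ on $\mathcal U$. The smoothness bounds of Assumption 2.1 then hold with $\mathrm{poly}(L,d)$ in place of $L$.

**Theorem 5.2.** *Let $k\ge2$, and suppose that either*

*(a) $k<q$ and $d\ge2$, or*

*(b) $d\ge3\lceil(k+1)/q\rceil$.*

*Let the entries of all $A_j,b_j$ be independent Gaussians with arbitrary means and variance $\varsigma^2\in(0,1]$. For $\delta\in(0,1)$ there are $\Lambda=\mathrm{poly}(m,d,L,1/\varsigma,1/\delta)$ and a probing ball, neither depending on the means, such that*
$$\Pr\big(\text{the family is $L$-regular and }\kappa<1/\Lambda\big)\le\delta .$$
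*In particular, almost every such family with $A(u)$ of full row rank on $\mathcal U$ is irreducible.*

Combining Theorems 4.3 and 5.2 answers Challenge 3.

**Corollary 5.3.** *Let $d=2$ and $2\le k<m/2$, and draw a linear family as in Theorem 5.2. There is $\Lambda=\mathrm{poly}(m,L,1/\varsigma,1/\varepsilon,1/\delta)$ such that, outside an event of probability $\delta$, the following holds whenever the family is $L$-regular. Take any start $x_0\in E(0)$ with $\|x_0\|\le L$, any loss satisfying Assumption 2.2, and any contracting agents with $\nu\le1/\Lambda$. Then a decision-maker observing only its own loss attains the guarantee of Theorem 4.3(ii) within $\Lambda/(1-\rho^2)$ rounds.*

The following limits apply to every decision-maker, including one who knows the game and makes large jumps.

**Proposition 5.4.** *Consider projecting agents and a linear family with $A(u)$ of full row rank on $\mathcal U$.*

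*(i) If $d<k/q$, some linear function that is nonconstant on every $E(u)$ stays constant along play.*

*(ii) If $d=1$ and $k\le q$, then for almost every family, play stays in a bounded set that depends only on the family and $x_0$.*

So for generic linear families with $2\le k<q$, reaching every equilibrium takes exactly two instruments. For $k\ge\max\{q,2\}$, the number lies between $k/q$ and $6k/q$.

## 6. Discussion

When equilibria are unique, drift is a source of tracking error. When they form affine sets, drift also lets the decision-maker choose among them. In irreducible games this justifies the optimistic solution concept without assuming that the agents cooperate. It also shows that limiting a platform to a few instruments need not limit its influence over learning agents.

The results have four limitations.

- The selection results need affine equilibrium sets. With constraints, Theorem 3.1 still holds, but a probe need not be reversible.
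- The polynomials have large degree, and we have not optimized them.
- The guarantees hold at the stopping time. Noisy agents may later diffuse along $E(u_T)$.
- Proposition 4.4 covers only slow decision-makers. We do not characterize what large jumps achieve in reducible games.

## Organization of Appendix

Appendix A discusses related work. Appendices B, C and D prove the results of Sections 3, 4 and 5, respectively.

## A. Extended Related Work

**Stackelberg Games with Learning Agents.** Our model starts from Frankel et al. (2025). Like Maheshwari et al. (2023), they assume a unique response. Brown et al. (2023), Zhang et al. (2025) and Ananthakrishnan et al. (2025) study how to learn a commitment against a learner in a finite game.

**Non-Unique Responses.** Cianchi et al. (2026) induce a selection by Tikhonov regularization. Wang et al. (2022) treat the equilibrium as a random draw. Arbel & Mairal (2022) and Vicol et al. (2022) show that the lower-level algorithm and its warm start determine a selection. Evron et al. (2022) describe sequential overparameterized regression as a product of projections. We use this history dependence as a means of control.

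**Geometric Ingredients.** Several ideas below are classical.

- The sequence $y_t$ is the catching-up scheme of Moreau (1977), and (2) is an affine version of the transport of Kato (1950).
- Steering by loops is standard in nonholonomic control (Montgomery, 2002). Zanardi & Rasetti (1999) observed the generic universality of holonomies in degenerate quantum systems.
- The qualitative side of our dichotomy reflects the fact that a connected group of Euclidean isometries has an affine orbit (see Di Scala, 2002).
- Condition (K2) is an expansion condition in the sense of Hastings (2007), and the centering in Appendix C.1 is standard for random isometries (Varjú, 2015).
- Algorithm 1 uses the comparison step of Bergou et al. (2020).
- Tube estimates were brought to smoothed analysis (Spielman & Teng, 2004) by Bürgisser et al. (2008).

To our knowledge, the sharp tracking bound for arbitrary contracting agents, the model-free finite-time selection theorem, and the polynomial bound with two instruments are new.

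## B. Proofs for Section 3

**Proof of Theorem 3.1.** Let $e=\mathrm{dist}(x_{t-1},E(u_t))$. Since $y_t$ is the projection of $y_{t-1}$, we have $\langle y_{t-1}-y_t,\Pi_{u_t}x_{t-1}-y_t\rangle\le0$. Hence
$$\|x_{t-1}-y_t\|^2=\|x_{t-1}-y_{t-1}\|^2-\Delta_t^2+2\langle y_{t-1}-y_t,x_{t-1}-y_t\rangle\le\|x_{t-1}-y_{t-1}\|^2-\Delta_t^2+2\Delta_te .$$
Apply Definition 2.3 with $y=y_t$, and use $2\Delta_te-(1-\rho^2)e^2\le\Delta_t^2/(1-\rho^2)$. This gives (1).

For equality, take $E(u)=\mathbb R\times\{u\}$, $u_t=t\Delta$ and $y_0=0$. Let the agents multiply their vertical error $e$ by $\rho^2$, and add centered horizontal noise of variance $\sigma^2+\rho^2(1-\rho^2)e^2$. They satisfy Definition 2.3 with equality. Started from $x_0=(0,-\rho^2\Delta/(1-\rho^2))$, they keep a constant vertical lag and have $e=\Delta/(1-\rho^2)$ in every round. So (1) is an equality. $\square$

**Lemma B.1.** *Let Assumption 2.1 hold.*

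*(a) Transport is an affine isometry from $E(u(0))$ onto $E(u(s))$, and reversing the path inverts it. For a solution in $E(u(s))$ we have $P\dot y=0$. Per unit length of the path, $\|y-h\|$ grows by at most $L$, and $\|\dot y\|\le L(1+\|y-h\|)$.*

*(b) Suppose the polygon $u_0,u_1,\dots$ has length at most $V$ and steps of length at most $\Delta$. Let $y_0=x_0$, let $\bar y_t$ be the transport of $x_0$ to $u_t$ along it, and set $K=L(1+L+LV)$. Then $\sum_t\Delta_t^2\le K^2V\Delta$ and $\|y_t-\bar y_t\|\le LKV\Delta$.*

*(c) There is $B=\mathrm{poly}(L)$, with $B\ge1$, such that $\|g_{a,a'}z-z\|\le\frac B2\|a-a'\|(1+\|z\|)$ for all $a,a'\in\mathcal U$ and $z\in\mathbb R^k$.*

*Proof.* (a) The matrix $\dot PP-P\dot P$ is skew, so the flow of (2) consists of affine isometries. The right side of (2) is linear in $\dot u$, so reversal inverts the flow.

Differentiating $P^2=P$ gives $P\dot PP=0$. The normal component $e=(I-P)(y-h)$ therefore satisfies $\dot e=-\dot Pe$, and it stays zero if it starts at zero. In that case $\dot y=\dot PP(y-h)+(I-P)\dot h$. This gives $P\dot y=0$ and the speed bound. Since $\dot y\perp y-h$, the norm $\|y-h\|$ grows at rate at most $\|\dot h\|\le L$.

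(b) Let $l_t=\|u_t-u_{t-1}\|$. The map $\Pi_{u_t}$ is nonexpansive and fixes $h(u_t)$, so $\|y_t-h(u_t)\|$ also grows by at most $Ll_t$ in step $t$. Transport of either $y_{t-1}$ or $\bar y_{t-1}$ over this step thus has speed at most $K$. In particular $\Delta_t\le Kl_t$, which gives the first bound. Since $P\dot y=0$, integrating over the step gives
$$\|\Pi_{u_t}\bar y_{t-1}-\bar y_t\|=\Big\|\int\big(P(u_t)-P(u(s))\big)\dot y\,ds\Big\|\le LKl_t^2 .$$
These errors add up at most linearly, by nonexpansiveness. This gives the second bound.

(c) Transport $z$ along the rays $sa$ and $sa'$, for $s\in[0,1]$. The coefficients of the two affine equations differ by at most $\mathrm{poly}(L)\|a-a'\|$. Their linear parts are skew, so the endpoints differ by at most $\mathrm{poly}(L)\|a-a'\|(1+\|z\|)$. By (a), the edge $a\to a'$ moves the first endpoint by an amount obeying the same kind of bound. Finally, the edge $a'\to0$ is an isometry that takes the second endpoint back to $z$. $\square$

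**Proof of Corollary 3.2.** Apply Lemma B.1(b) with $V=2Q$ and $\Delta=2/\tau$. Over at most $Q\tau$ rounds, the increments $\sigma^2+\rho^2\Delta_t^2/(1-\rho^2)$ sum to at most
$$\beta:=2Q\Lambda\nu+4K^2Q/\Lambda\le(2+4K^2)Q/\Lambda .$$
By (1), the quantity $\|x_t-y_t\|^2+\beta$, minus the increments up to time $t$, is a nonnegative supermartingale started at $\beta$. The maximal inequality gives
$$\Pr\big(\max_t\|x_t-y_t\|\ge\zeta/2\big)\le4\beta/\zeta^2 .$$
Also $\|y_t-\bar y_t\|\le4LKQ/\Lambda$. A polynomially large $\Lambda$ makes these two bounds at most $\delta$ and $\zeta/2$. If $\sigma=0$, both bounds only improve as $\tau$ grows. $\square$

## C. Proofs for Section 4

By continuity, the identities defining $\mathcal V$ and $\mathcal S$ hold for every triangle with vertices in $\mathcal U_0$.

### C.1. Centering the Random Holonomy

Let $z^\circ\perp\mathcal V$ minimize the convex quadratic $z\mapsto\mathbb E\|gz-z\|^2$, and put $\xi=gz^\circ-z^\circ$. Optimality gives $\mathbb E(R-I)^\top\xi=0$. The vector $g^{-1}z^\circ-z^\circ=-R^\top\xi$ has the same law as $\xi$. Together these give $\mathbb E\xi=\mathbb ER^\top\xi=0$.

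Expanding squares, we obtain for positive semidefinite $S\in\mathcal S$ and all $z$:
$$\begin{aligned}\mathbb E\|S^{1/2}(gz-z)\|^2&\ge\mathbb E\|S^{1/2}\xi\|^2,\\ \mathbb E\|S^{1/2}(gz-z^\circ)\|^2&=\|S^{1/2}(z-z^\circ)\|^2+\mathbb E\|S^{1/2}\xi\|^2 .\end{aligned} \tag{3}$$
Lemma B.1(c) gives $\|g0\|\le B$, so $\mathbb E\|\xi\|^2\le B^2$. Since $(R-I)z^\circ=\xi-g0$, condition (K1) gives $\sqrt\kappa\,\|z^\circ\|\le2B$.

**Proof of Proposition 4.2.** The left sides of (K1) and (K2) are positive definite forms on the stated finite-dimensional spaces. So those conditions always hold with some positive constant.

Suppose (K3) holds with no positive constant. By (3) and compactness, some positive semidefinite $S\in\mathcal S$ of trace one has $S\xi=0$ almost surely. Then $z^\circ+\ker S$ is preserved by every triangle in $\mathcal U_0$. When $\mathcal U_0=\mathcal U$, the game is therefore not irreducible.

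Conversely, let $\mathcal F$ be a proper invariant affine subspace, and let $S$ be the projector onto its normal space. Then $S\in\mathcal S$ and $S(gz-z)=0$ for $z\in\mathcal F$. Hence $\kappa=0$ for every probing ball. $\square$

### C.2. Probes Move in Every Direction

The next lemma is the main step. A long loop carries the state far away, where the small rotation of a thin triangle acts like a translation. The two ends of the long loop randomize the direction of that translation.

**Lemma C.1.** *Let $\kappa>0$ and $D\ge1$. There is $N=\mathrm{poly}(L,D,1/\kappa)$ such that for every $H$, every $\|z\|\le D$ and every unit vector $p$,*
$$\mathbb E\langle p,\pi z-z\rangle^2\ge\frac{\kappa}{8H^2}.$$

*Proof.* Write $Z(y)=H(\theta y-y)=\Omega y+f$. Lemma B.1(c) gives $\|\Omega\|,\|f\|\le B$. With $R_w$ the linear part of $w$, set
$$X:=H\langle p,\pi z-z\rangle=\langle R_wp,Z(wz)\rangle .$$
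Split $p=p_0+p_1$ with $p_0\in\mathcal V$ and $p_1\perp\mathcal V$. Then $R_wp_0=p_0$ and $\Omega^\top p_0=0$. Let $\alpha=\sqrt\kappa/(4B(1+D))$.

*Case 1: $\|p_1\|\le\alpha$.* Condition on the first alternative in step 1, so that $w=\mathrm{id}$. The triangle $g_{a,a'}$ is the product of its $H$ thin slices, and their displacements along $p_0$ add. So $\langle p_0,g_{a,a'}0\rangle$ is the average of $\langle p_0,f\rangle$ over the slice index. Jensen's inequality and (K3) with $S=p_0p_0^\top$ give $\mathbb E\langle p_0,f\rangle^2\ge\kappa\|p_0\|^2$.

Since $|\langle p_1,Z(z)\rangle|\le\sqrt\kappa/4$ and $\|p_0\|\ge3/4$, the conditional $L^2$ norm of $X$ is at least $\sqrt\kappa/2$.

*Case 2: $\|p_1\|>\alpha$.* Condition on the second alternative. Take $N=2j+t$, and write $w=w_3w_2w_1$. The factors $w_1,w_2,w_3$ are products of $j$, $t$ and $j$ copies of $g$, with linear parts $R_1,R_2,R_3$. Let $\xi_2=w_2z^\circ-z^\circ$. Then
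$$wz=R_3\xi_2+w_3\big(z^\circ+R_2(w_1z-z^\circ)\big).$$
It follows that $|X-Y|\le W$, where
$$Y=\langle R_3R_2R_1p_1,\ \Omega R_3\xi_2\rangle,\qquad W=B(1+D+2jB+4B/\sqrt\kappa).$$

Consider the operator $\mathcal A(S)=\mathbb E\,RSR^\top$ on symmetric matrices. It is self-adjoint because $g$ has the law of $g^{-1}$. It is positive semidefinite because $g=\mathrm{id}$ with probability at least $1/2$. Let $\bar S$ denote the orthogonal projection of $S$ onto $\mathcal S$. Since $\langle S,S-\mathcal AS\rangle=\frac12\mathbb E\|RSR^\top-S\|_F^2$, condition (K2) gives
$$\|\mathcal A^jS-\bar S\|_F\le\epsilon_j\|S\|_F,\qquad\epsilon_j=(1-\kappa/2)^j .$$
In particular, $S\mapsto\bar S$ preserves positivity and trace.

Let $C=\overline{p_1p_1^\top}$ and $S=\overline{\mathbb E\,\Omega^\top C\Omega}$. Average $Y^2$ first over $R_1$, using that $C$ commutes with $R_2$ and $R_3$. Then average over $\Omega$ and $R_3$. This gives
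$$\mathbb EY^2\ge\mathbb E\|S^{1/2}\xi_2\|^2-2\epsilon_jB^2\,\mathbb E\|\xi_2\|^2\ge t\big(\kappa\operatorname{tr}S-2\epsilon_jB^4\big).$$
The second inequality iterates the identity in (3), for $S$ and for $I$, and uses (K3).

It remains to bound $\operatorname{tr}S=\mathbb E\|C^{1/2}\Omega\|_F^2$ from below. Let $R'$ be the linear part of $g_{a,a'}$. Telescoping over its slices shows that $\|C^{1/2}(R'-I)\|_F$ is at most the average of $\|C^{1/2}\Omega\|_F$ over the slices. The matrix $C=\lim_j\mathcal A^j(p_1p_1^\top)$ vanishes on $\mathcal V$. Jensen's inequality and (K1), applied to the eigenvectors of $C$, now give
$$\operatorname{tr}S\ge\mathbb E\|C^{1/2}(R-I)\|_F^2\ge\kappa\operatorname{tr}C\ge\kappa\alpha^2 .$$

Choose $j$ so that $2\epsilon_jB^4\le\kappa^2\alpha^2/2$. Then choose $t$ so that $t\kappa^2\alpha^2/2\ge(W+1)^2$. Both are polynomial, and the conditional $L^2$ norm of $X$ is at least $1$.

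In each case the conditioning event has probability $1/2$, so $\mathbb EX^2\ge\kappa/8$. $\square$

### C.3. Proof of Theorem 4.3

Let $\mathcal T_v$ be transport along $0\to v$, and let $\psi(z)=\ell(v,\mathcal T_vz)$. This function is $1/L$-strongly convex and $L$-smooth on $\mathbb R^k$, and its minimum is $\mathcal L(v)$. Since $\|\mathcal T_v0\|\le2L$, we have $\|\nabla\psi(0)\|\le3L^2$. The minimizer therefore has norm at most $3L^3$.

Write $e(z)=\psi(z)-\mathcal L(v)$ and $D=12L^4$. Smoothness and strong convexity give three facts:

- If $\|z\|\le5L^3$, then $e(z)\le32L^7$.
- If $e(z)\le33L^7$, then $\|z\|\le D$.
- If $e(z)\le1$, then $\|z\|\le5L^3$.

Take $N$ from Lemma C.1 for this $D$.

*One iteration.* Let $\|z\|\le D$, and put $s=\pi z-z$ and $s'=\pi^{-1}z-z$. Then $\|s\|\le M/H$, where $M=B(1+D+NB)$. Moreover $s'=-R_\pi^\top s$ and $\|R_\pi-I\|\le B/H$, so $\|s+s'\|\le BM/H^2$. By smoothness,
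$$\min\{e(\pi z),e(\pi^{-1}z)\}\le e(z)-|\langle\nabla\psi(z),s\rangle|+M'/H^2,\qquad M'=2LDBM+LM^2 .$$
Convexity gives $\|\nabla\psi(z)\|\ge e(z)/(2D)$. Lemma C.1 and the bound on $\|s\|$ then give
$$\mathbb E|\langle\nabla\psi(z),s\rangle|\ge\frac{\kappa\|\nabla\psi(z)\|}{8MH}\ge\frac{\lambda}{H}\,e(z),\qquad\lambda=\frac{\kappa}{16DM}.$$

*One run.* Let $z_j$ be the exact transport of $x_0$ along the path traversed by the end of iteration $j$. Suppose $\|z_0\|\le5L^3$. Let $\mathcal G_j$ be the event that the agents have stayed within $\zeta$ of the transported point up to that time.

All tested points have norm at most $\mathrm{poly}(L,M)$. So we can choose $\zeta=1/\mathrm{poly}(L,M,H,J)$ such that, on $\mathcal G_j$, every recorded loss is within $\min\{H^{-2},(2J)^{-1}\}$ of the corresponding value of $\psi$. By induction, on $\mathcal G_j$ we have $e(z_j)\le32L^7+j/J$, and hence $\|z_j\|\le D$.

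Each probe is independent of the past, and $\mathcal G_{j+1}\subseteq\mathcal G_j$. The numbers $e_j=\mathbb E[e(z_j)\mathbf 1_{\mathcal G_j}]$ thus satisfy $e_{j+1}\le(1-\lambda/H)e_j+(M'+2)/H^2$. Therefore
$$e_J\le32L^7\exp(-\lambda J/H)+\frac{M'+2}{\lambda H}.$$
Given $\varepsilon',\delta'\in(0,1)$, choose polynomial $H$ and then $J$ so that $e_J\le\varepsilon'\delta'$. Markov's inequality gives $\Pr(\mathcal G_J\text{ and }e(z_J)>\varepsilon')\le\delta'$.

*Part (i).* The path has $Q=O(JN)$ edges. Reduce $\zeta$ so that $\zeta\le\sqrt\varepsilon/2$, and apply Corollary 3.2 with failure probability $\delta/2$. Take $\delta'=\delta/2$ and $\varepsilon'=\varepsilon/(8L)$. With probability at least $1-\delta$, strong convexity gives $\|\mathcal T_vz_J-x^{\rm opt}(v)\|\le\sqrt\varepsilon/2$, and also $\|x_T-\mathcal T_vz_J\|\le\sqrt\varepsilon/2$.

*Part (ii).* The points $x^{\rm opt}(u)$ have norm at most $\mathrm{poly}(L)$. Transporting $x^{\rm opt}(u)$ to $E(u')$ shows that $\mathcal L$ is $\mathrm{poly}(L)$-Lipschitz. So some fixed net of size $n_0\le(\mathrm{poly}(L)/\varepsilon)^d$ contains a point with $\mathcal L\le\mathcal L^*+\varepsilon/4$.

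Run Algorithm 1 at each point of the net, record the final loss, and return to $0$. Then run it again at the point with the lowest record. Use $\varepsilon'=\varepsilon/8$ and $\delta'=\delta/(2n_0+2)$. Take $\zeta\le\varepsilon$ small enough that tracking errors change the final losses by at most $\varepsilon/8$. Apply Corollary 3.2 once, to the entire path, with failure probability $\delta/2$.

A successful run ends with $\|z\|\le5L^3$, as the next run requires. So with probability at least $1-\delta$, every final loss is within $\varepsilon/4$ of the corresponding value of $\mathcal L$. The last loss is then at most $\mathcal L^*+\varepsilon$. All parameters are polynomial in $n_0$ and in the quantities of part (i). $\square$

### C.4. Proof of Proposition 4.4

Let $\mathcal F\subsetneq E(0)$ be invariant. Choose $x_0\in\mathcal F$ and $x^\circ\in E(0)\setminus\mathcal F$, enlarging $L$ if needed. Let $\ell(u,x)=\|u\|^2+\|x-x^\circ\|^2$, so that $\mathcal L^*=0$.

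Transport along any polygon from $0$ to $u$ is a holonomy followed by $\mathcal T_u$. Hence $(u_t,\bar y_t)$ lies in the closed set $\{(u,x):x\in\mathcal T_u\mathcal F\}$. This set misses $(0,x^\circ)$, so it lies at some distance $2\sqrt c>0$ from that point. Projecting agents have $x_t=y_t$. By Lemma B.1(b), it suffices to take $LKV\Delta\le\sqrt c$. $\square$

## D. Proofs for Section 5

### D.1. Graph Coordinates and Generic Irreducibility

Use orthonormal coordinates $(z,y)\in\mathbb R^k\times\mathbb R^{m-k}$ centered at $h(0)$, with $E(0)=\{y=0\}$. Put $\tilde z=(z,1)$. For $u$ near $0$, the set $E(u)$ is a graph $y=\tilde G(u)\tilde z$, with $\tilde G(0)=0$. Throughout this appendix, removing the tilde from a matrix means dropping its last column.

The condition $P\dot y=0$ of Lemma B.1 says that the velocity is orthogonal to the graph. In these coordinates it reads $\dot z+G^\top\dot y=0$. Hence transport is given by
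$$\dot z=-(I+G^\top G)^{-1}G^\top\dot{\tilde G}\,\tilde z. \tag{4}$$

**Proof of Proposition 5.1.** Consider polygonal loops whose vertices depend smoothly on $t\in\mathbb R^k$, with holonomies $g_t$. Call the family *certified* if, for some such loops, $t\mapsto g_t0$ has a nonsingular Jacobian at some point. This is an open condition in $C^2$.

A certified family is irreducible. Indeed, the distance to an invariant subspace is constant on the orbit of $0$, and this orbit contains an open set.

Next we construct a certified example $\tilde G^{\rm ex}$ that depends only on $(u_1,u_2)$. Take disjoint discs $\mathcal D_1,\dots,\mathcal D_k$ close to $0$ and not containing it. Let $\alpha_i,\beta_i$ be smooth functions supported in $\mathcal D_i$, with $d\alpha_i\wedge d\beta_i\ne0$ at its center. Let the first row of $\tilde G^{\rm ex}$ be $(\alpha_1,\dots,\alpha_k,\sum_i\beta_i)$, and let the other rows vanish. By (4), inside $\mathcal D_i$ only $z_i$ moves, and
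$$d\Big(z_i\sqrt{1+\alpha_i^2}\Big)=-\frac{\alpha_i\,d\beta_i}{\sqrt{1+\alpha_i^2}} .$$
Go to the center of $\mathcal D_i$, traverse a small triangle of size $t_i$, and retrace the way back. By Stokes' theorem, this loop translates $z_i$ by a nonconstant function of $t_i$ and fixes the other coordinates. The concatenation of these $k$ loops is a certificate.

Now take any family, with graph map $\tilde G$ near $0$. Let $\chi$ be a smooth cutoff supported where the graph is defined and equal to one near the loops above. The Jacobian determinant for $\tilde G+s\chi(\tilde G^{\rm ex}-\tilde G)$ is real-analytic in $s\in\mathbb R$, and it is nonzero at $s=1$. It is therefore nonzero for arbitrarily small $s$. So certified families are dense. $\square$

### D.2. Proof of Theorem 5.2

We use one external result, the codimension-one case of the tube bound of Basu & Lerario (2023, Theorem 1.1). Let $\varphi\ne0$ be a polynomial of degree at most $d_1$ on $\mathbb R^{n_1}$. A uniform point in any ball of radius $s$ lies within $\epsilon$ of $\{\varphi=0\}$ with probability at most $Cn_1d_1\epsilon/s$, where $C$ is an absolute constant.

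A Gaussian with covariance $s^2I$ is a mixture of uniform laws on balls of radius $s\chi_{n_1+2}$, and $\mathbb E\chi_{n_1+2}^{-1}\le1$. A Gaussian with larger covariance is a mixture of translates of it. So any Gaussian $X$ with covariance at least $s^2I$ satisfies
$$\Pr\big(\mathrm{dist}(X,\{\varphi=0\})\le\epsilon\big)\le Cn_1d_1\epsilon/s. \tag{5}$$

Below, "poly" means $\mathrm{poly}(m,d,L,1/\varsigma,1/\delta)$, and $O(\cdot)$ hides such factors.

**Step 1: Pairs of infinitesimal isometries.** Let $\mathfrak e$ be the space of matrices $Z=[\Omega,f]\in\mathbb R^{k\times(k+1)}$ with $\Omega$ skew, under the Frobenius norm. Call a pair $(Z_1,Z_2)\in\mathfrak e^2$ *$\eta$-generating* if
$$\sum_i\|\Omega_iS-S\Omega_i\|_F^2\ge\eta^2\|S\|_F^2\qquad\text{and}\qquad\sum_i\|\Omega_iz+sf_i\|^2\ge\eta^2(\|z\|^2+s^2) \tag{6}$$
for all traceless symmetric $S$ and all $(z,s)\in\mathbb R^{k+1}$. Let $\mathcal N$ be the set of pairs that are not $\eta$-generating for any $\eta>0$. It is the zero set of the product of the determinants of these two quadratic forms, a polynomial of degree at most $(k+1)(k+2)$.

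Neither determinant vanishes identically. Let $\Omega_1$ be block diagonal, with $2\times2$ blocks of distinct positive frequencies and one zero entry if $k$ is odd. A symmetric matrix commuting with $\Omega_1$ is scalar on each block. If it also commutes with a skew $\Omega_2$ having no zero off-diagonal entry, it is scalar. This handles the first form. For the second, take $f_1=0$ and $f_2\notin\Omega_2\ker\Omega_1$. Here $k\ge2$ ensures that $\Omega_2$ is injective on $\ker\Omega_1$.

We claim that a pair that fails (6) for some $\eta\le1/4$ lies within $\mathrm{poly}(k)(1+\|f_1\|+\|f_2\|)\sqrt\eta$ of $\mathcal N$.

Suppose the first inequality fails at $S$ with $\|S\|_F=1$. Two consecutive eigenvalues of $S$ differ by at least $k^{-3/2}$. In an eigenbasis of $S$, the entries of the $\Omega_i$ that cross this gap have total norm at most $k^{3/2}\eta$. Deleting them gives a pair that commutes with a nontrivial projector, and so lies in $\mathcal N$.

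Suppose the second inequality fails at a unit vector $(z,s)$. If $|s|\ge\sqrt\eta$, subtract $(\Omega_iz+sf_i)/s$ from $f_i$. Otherwise $\|z\|\ge1/2$ and $\|\Omega_iz\|\le\eta+\sqrt\eta\|f_i\|$, and we compress each $\Omega_i$ to $z^\perp$. Either change has the claimed size and gives a pair in $\mathcal N$.

**Step 2: Holonomy of small triangles.** Condition on $(A_0,b_0)$, assuming the bounds that regularity imposes on it. In the coordinates of Appendix D.1, after multiplying by the inverse of the $y$-block of $A_0$, the equations of $E(u)$ become
$$\Big(I+\sum_ju_jC_j\Big)y+\sum_ju_j\tilde B_j\tilde z=0 .$$
The map $(A_j,b_j)\mapsto(\tilde B_j,C_j)$ is a linear bijection whose norm and inverse norm are at most poly. The pairs $(\tilde B_j,C_j)$ are thus independent Gaussians with covariance at least $I/\mathrm{poly}$. For a regular family and $\|u\|\le r\le1/\mathrm{poly}$,
$$\tilde G(u)=-\sum_ju_j\tilde B_j+\sum_{i,j}u_iu_jC_i\tilde B_j+O(r^3).$$

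Take a triangle $\triangle$ with vertices $0,ra,ra'$, where $\|a\|,\|a'\|\le1$. Along it, the velocity in (4) integrates to $O(r^2)\|\tilde z\|$, and $G^\top G=O(r^2)$. Stokes' theorem then gives the following identity of $k\times(k+1)$ matrices:
$$g_{ra,ra'}-\mathrm{id}=-\oint_{\partial\triangle}G^\top d\tilde G+O(r^4)=-\int_\triangle\sum_{i<j}F_{ij}\,du_i\wedge du_j+O(r^4), \tag{7}$$
where
$$F_{ij}=\partial_iG^\top\partial_j\tilde G-\partial_jG^\top\partial_i\tilde G\in\mathfrak e .$$

In case (a), set $Z_1=F_{12}(0)$ and $Z_2=\partial_1F_{12}(0)$. The expansion of $\tilde G$ gives
$$Z_1=B_1^\top\tilde B_2-B_2^\top\tilde B_1,\qquad Z_2=-B_1^\top(C_2-C_2^\top)\tilde B_1+\Xi(\tilde B_2), \tag{8}$$
where $\Xi$ is a linear map into $\mathfrak e$, of norm at most poly, determined by $(\tilde B_1,C_1)$.

In case (b), let $d_0=\lceil(k+1)/q\rceil$. Set $Z_1=\sum_{i\le d_0}F_{i,d_0+i}(0)$ and $Z_2=\sum_{i\le d_0}F_{i,2d_0+i}(0)$. Stack the matrices $\tilde B_j$ vertically in three consecutive groups of $d_0$, obtaining $\tilde{\mathbf B}_1,\tilde{\mathbf B}_2,\tilde{\mathbf B}_3$. Then
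$$Z_i=\mathbf B_1^\top\tilde{\mathbf B}_{i+1}-\mathbf B_{i+1}^\top\tilde{\mathbf B}_1,\qquad i=1,2 .$$

**Step 3: The pair is a nondegenerate Gaussian.** Consider case (a). The matrix $\tilde B_1$ has $q\ge k+1$ rows. Its least singular value is its distance to the set $\{\det\tilde B_1^\top\tilde B_1=0\}$. By (5), its left inverse $\tilde B_1^+$ has norm at most poly, except with probability $\delta/2$. Condition on a value of $(\tilde B_1,C_1)$ with this property that also obeys the bounds imposed by regularity.

By (8), the pair $(Z_1,Z_2)$ is now a linear function of $(\tilde B_2,C_2)$. We construct a right inverse. Every $Z\in\mathfrak e$ consists of the first $k$ rows of a unique skew matrix $\hat Z$ of order $k+1$. Given a target pair, put
$$\tilde B_2=\tfrac12(\tilde B_1^+)^\top\hat Z_1,\qquad Y=Z_2-\Xi(\tilde B_2),\qquad C_2=-\tfrac12(\tilde B_1^+)^\top\hat Y\tilde B_1^+ .$$
These matrices solve (8), and the right inverse has norm at most poly. So $(Z_1,Z_2)$ is conditionally Gaussian on $\mathfrak e^2$, with covariance at least $I/\mathrm{poly}$.

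In case (b), the matrix $\tilde{\mathbf B}_1$ has $d_0q\ge k+1$ rows. Condition on it in the same way, and use the first formula above for each of $\tilde{\mathbf B}_2$ and $\tilde{\mathbf B}_3$. The same conclusion follows.

Now apply (5) to $\mathcal N$, with failure probability $\delta/2$, and use the claim of Step 1. Outside an event of probability $\delta$, a regular family has an $\eta$-generating pair $(Z_1,Z_2)$ with $\eta=1/\mathrm{poly}$.

**Step 4: From the pair to the gap.** Let $\mathcal U_0$ have radius $r$. It lies in the first two coordinates in case (a), and in the first $3d_0$ coordinates in case (b). Let $\Phi$ be any linear map on $k\times(k+1)$ matrices with $\|\Phi\|\le2$ and $\|\Phi Z_1\|^2+\|\Phi Z_2\|^2\ge\eta^2$.

In case (a), the integral in (7) equals
$$\frac{r^2}2\det(a,a')\Big[Z_1+\frac r3(a_1+a_1')Z_2+\frac r3(a_2+a_2')\,\partial_2F_{12}(0)\Big]+O(r^4).$$
Reflecting each coordinate shows that the three scalar coefficients are orthogonal in $L^2$. So $\Phi(g-\mathrm{id})$ has $L^2$ norm at least $r^3\eta/\mathrm{poly}-O(r^4)$.

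In case (b), the integral equals $\frac{r^2}2\sum_{i<j}(a_ia_j'-a_ja_i')F_{ij}(0)+O(r^3)$. The functions $a_ia_j'-a_ja_i'$ are orthogonal, with squared norm $2/(3d_0+2)^2$. By Cauchy–Schwarz, $\Phi(g-\mathrm{id})$ has $L^2$ norm at least $r^2\eta/\mathrm{poly}-O(r^3)$.

In both cases, a suitable $r=1/\mathrm{poly}$ gives $\mathbb E\|\Phi(g-\mathrm{id})\|^2\ge\kappa'$ for all such $\Phi$, where $\kappa'=1/\mathrm{poly}$. By (6), this applies to the two maps used below.

- Take $\Phi[\Omega,f]=\Omega S-S\Omega$, with $S$ traceless and symmetric and $\|S\|_F=1$. Then $\mathbb E\|RSR^\top-S\|_F^2\ge\kappa'$. So $\mathcal S=\mathbb RI$, and (K2) holds with constant $\kappa'$.
- For a unit vector $p$, let $S=pp^\top-I/k$. Then $\|S\|_F^2\ge1/2$ and $\|RSR^\top-S\|_F\le2\|Rp-p\|$. So (K1) holds with constant $\kappa'/8$.
- Take $\Phi(Z)=Z\tilde z/\|\tilde z\|$. Then $\mathbb E\|gz-z\|^2\ge\kappa'$. So (K3) holds with constant $\kappa'/k$.

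This proves the bound on $\kappa$. Finally, letting $\delta\to0$ and using Proposition 4.2 shows that the $L$-regular reducible families form a null set. Every family with full row rank on $\mathcal U$ is $L$-regular for some integer $L$, which gives the last assertion. $\square$

### D.3. Proof of Proposition 5.4

(i) Since $(d+1)q<m$, some $p\ne0$ lies in the kernel of every $A_j$. This vector is parallel to every $E(u)$, so each projection preserves $\langle p,x\rangle$.

(ii) Since $m\le2q$, almost every family has $\ker A_0\cap\ker A_1=\{0\}$. Then $A_1$ is injective on each $\ker A(u)$. For $p\in\ker A(u)$ we have $A(u')p=(u'-u)A_1p$. By compactness, there is $c>0$ with $\|(I-P(u'))p\|\ge c|u'-u|\,\|p\|$ for all such $u,u',p$. Hence
$$\|P(u')p\|\le\big(1-\tfrac12c^2|u'-u|^2\big)\|p\| .$$

Let $\bar y(u)$ be the transport of $x_0$ from $0$ to $u$. As in Lemma B.1(b), there is a constant $C$ with $\|\Pi_{u'}\bar y(u)-\bar y(u')\|\le C|u'-u|^2$. With $l_t=|u_t-u_{t-1}|$, we obtain
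$$\|x_t-\bar y(u_t)\|\le\big(1-\tfrac12c^2l_t^2\big)\|x_{t-1}-\bar y(u_{t-1})\|+Cl_t^2 .$$
By induction, $\|x_t-\bar y(u_t)\|\le2C/c^2$ for all $t$. Since $\bar y$ is bounded on $\mathcal U$, play stays in a bounded set. $\square$
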